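# The Asymptotically Sharp Size Exponent of Semidefinite Programs for Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization on a polynomial mesh and the moment–sum-of-squares relaxations both optimize a linear objective over a fixed spectrahedron. We study the least matrix order $r$ with which such a scheme approximates the minimum of every polynomial of degree at most $n\ge4$, within a fraction $\varepsilon\le 1/100$ of its range. For the cube, ball, simplex, sphere and torus of dimension $\beta$ we prove
$$\Lambda^{\beta-C\beta^{15/16}}\le r\le C_K\Lambda^{\beta},\qquad \Lambda=n\varepsilon^{-1/4},$$
as soon as $\Lambda$ is large in terms of the set $K$. Here $C$ is an absolute constant, so the exponent is sharp up to a factor $1+o(1)$ as $\beta\to\infty$. The upper bound is attained by a mesh carrying a small moment matrix at each node. The lower bound is informative only for large $\beta$. It holds for every compact set that has an affine image with nonempty interior in $\mathbb R^\beta$.

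**Keywords:** polynomial meshes; polynomial optimization; semidefinite extension complexity; sums of squares.

**AMS subject classification:** 41A17, 90C22, 90C26

## 1 Introduction

In this paper we ask how far semidefinite programming can improve on the brute-force minimization of polynomials on meshes. We first describe a class of methods containing both approaches.

Let $K\subset\mathbb R^d$ be compact, and let $\mathbb P_n(K)$ be the space of polynomials of degree at most $n$ restricted to $K$. Write $\underline p$ and $\overline p$ for the minimum and maximum of $p$ on $K$. Let $\mathbb S^r_+$ be the cone of real positive semidefinite matrices of order $r$, with $\langle X,Y\rangle=\operatorname{tr}X^TY$.

A *semidefinite scheme of order $r$* consists of a nonempty affine section $\mathcal F$ of $\mathbb S^r_+$ and linear maps $p\mapsto C(p)$, $p\mapsto c(p)$ on $\mathbb P_n(K)$. Its value is
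$$\operatorname{val}(p)=\inf_{Z\in\mathcal F}L_Z(p),\qquad L_Z(p)=\langle C(p),Z\rangle+c(p).$$
We call the scheme *$\varepsilon$-accurate* if
$$|\operatorname{val}(p)-\underline p|\le\varepsilon(\overline p-\underline p),\qquad\forall p\in\mathbb P_n(K), \tag{1}$$
and we denote by $r(K,n,\varepsilon)$ the least order of an $\varepsilon$-accurate scheme. This is the usual model of extended formulations, in which the feasible set is arbitrary but independent of $p$.

Minimization on a mesh of $r$ points is the case where $\mathcal F$ consists of the diagonal matrices of trace one. Vianello [1] showed that an optimal polynomial mesh (cf. [2,3]) on a $\beta$-dimensional set gives $r=\mathcal O((n/\varepsilon)^\beta)$. He asked for sharper bounds, and regarded the method as a first step towards more sophisticated procedures. The bound was later improved to $\mathcal O((n/\sqrt\varepsilon)^\beta)$ on smooth convex bodies, among other sets [4].

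The standard semidefinite method is Lasserre's hierarchy [5], whose level $j$ has order $\mathcal O(j^\beta)$ on the cube and on the sphere. Its error on the sphere is $\mathcal O(j^{-2})$ [6]. The sharp fixed-degree rate $j^{-4}$ on the cube has recently been announced, with formal certificates, in [7].

Bounds for one hierarchy do not exclude much smaller programs of another kind. For example, auxiliary variables reduce the size of polyhedral approximations of the disk and of the moment curve to a power of $\log(1/\varepsilon)$ [8,9]. Scheiderer [10] proved that exact schemes do not exist in general, without a bound in terms of $\varepsilon$. Lee, Raghavendra and Steurer [11] proved lower bounds for arbitrary semidefinite programs as the number of variables grows; see also [12,13]. These results do not give the dependence on $n$ and $\varepsilon$ for a fixed set.

## 2 Optimization by Semidefinite Schemes

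The following theorem determines this dependence, up to a relative error in the exponent that vanishes as the dimension grows.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact, and put $\Lambda=n\varepsilon^{-1/4}$.*

*(a) Suppose that some affine image of $K$ in $\mathbb R^\beta$ has nonempty interior. Then there is $\Lambda_0=\Lambda_0(K,\beta)$ such that*
$$r(K,n,\varepsilon)\ge\Lambda^{\beta-C\beta^{15/16}}$$
*whenever $n\ge4$, $0<\varepsilon\le1/100$ and $\Lambda\ge\Lambda_0$. The constant $C$ is absolute.*

*(b) Suppose that $K$ is a finite union of images of $\mathbb R^\beta$ under trigonometric polynomial maps. Then $r(K,n,\varepsilon)\le C_K\Lambda^\beta$ for all $n\ge1$ and $0<\varepsilon\le1$. If the maps are only periodic and of class $C^4$, the same holds with a constant depending also on $n$.*

Both parts apply to cubes, balls, simplices, spheres and tori, and for fixed $n$ to spherical caps. Table 1 compares the resulting sizes.

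**Table 1** Size needed for accuracy (1) on standard $\beta$-dimensional sets.

| Method | Size |
|---|---|
| Mesh values [1] | $\mathcal O((n/\varepsilon)^\beta)$ |
| Mesh values [4] | $\mathcal O((n/\varepsilon^{1/2})^\beta)$ |
| Mesh with local moment matrices | $\mathcal O((n/\varepsilon^{1/4})^\beta)$ |
| Any semidefinite scheme | at least $(n/\varepsilon^{1/4})^{\beta-o(\beta)}$ |

The main result is (a). Part (b) is included to show its sharpness; for fixed degree on the cube it also follows from [7].

The proof of (a) has three steps. We first prove a projection inequality for matrix-valued functions (Section 2.2). We use it to show that a scheme of order $\Lambda^{(1-\eta)\beta}$ yields semidefinite factorizations of polynomials in $2k$ variables, with norm at most a power of $\Lambda$ whose exponent does not depend on $k$ (Section 2.3). We then construct nonnegative quartics for which this exponent must grow with $k$ (Section 2.4).

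Below, $\preceq$ is the semidefinite order, $|X|=(X^2)^{1/2}$ for symmetric $X$, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms. The symbol $\lesssim$ denotes $\le$ or $\preceq$ up to a constant. Constants never depend on the matrix order, on $n$ or $\varepsilon$, or on the scales $\delta,\rho,\tau$. We abbreviate "sum of squares" to SOS, and recall that the SOS polynomials of bounded degree form a closed cone.

### 2.1 A Mesh Scheme of Fourth Order

The next lemma is an algebraic form of the Fefferman–Phong decomposition [14]; see [15] for closely related statements.

**Lemma 1.** *There is $C=C(\beta)\ge1$ such that, if $\deg T\le3$ and $T+|y|^4\ge0$ on $\mathbb R^\beta$, then $T+C|y|^4$ is SOS.*

**Proof.** By closedness we may assume $f=T+|y|^4>0$. For $\mu>0$, let $m(\mu)$ be the minimum of $f+\mu|y|^2$, attained at $y_0$. With $z=y-y_0$,
$$f+\mu|y|^2-m=H(z)+R(z)+|z|^4\ge0,$$
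where $H$ and $R$ are forms of degrees 2 and 3. Hence $H\ge0$ and $R^2\le4H|z|^4$.

Rotate so that $H=\sum s_i^2z_i^2$ with $s_1\ge s_2\ge\dots\ge0$. On the subspace $z_1=\dots=z_{i-1}=0$ we have $|R|\le2s_i|z|^3$. Therefore $R=2\sum s_iz_iq_i(z_i,\dots,z_\beta)$, where the $q_i$ are quadratic forms with bounded coefficients, and
$$H+R=\sum(s_iz_i+q_i)^2-\sum q_i^2.$$
For a suitable $C_1(\beta)$, the polynomial $C_1(|y|^4+|y_0|^4)-\sum q_i^2$ is SOS. Consequently so is
$$f+\mu|y|^2-m+C_1(|y|^4+|y_0|^4).$$

The function $m(\mu)$ is continuous and lies between $\min f>0$ and $f(0)$, so we can choose $\mu$ with $\mu^2=2C_1m$. Then $C_1|y_0|^4\le C_1m^2/\mu^2=m/2$, and $C_1|y|^4-\mu|y|^2+m/2$ is a square. Adding this square shows that $f+2C_1|y|^4$ is SOS. $\square$

**Proof of Theorem 1(b).** Let $K=\sigma(\mathbb R^\beta)$; for a union, use the nodes of all the maps together. Take a grid of covering radius $\delta$ on the period torus. Let $T_a(y)$ be the cubic Taylor polynomial of $p(\sigma(a+y))$ at the node $a$.

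The variables are linear functionals $L_a$ on polynomials of degree at most 4 in $y$. We require them to be nonnegative on squares and to satisfy
$$L_a(\delta^4-|y|^4)\ge0,\qquad\sum_aL_a(1)=1.$$
The objective is $\sum_aL_a(T_a)$. This is a scheme of order $\mathcal O(\delta^{-\beta})$.

Normalize $\underline p=0$, $\overline p=1$. Then $|p(\sigma(a+y))-T_a(y)|\le M|y|^4$ for all $y$. In the trigonometric case $1\le M=\mathcal O(n^4)$ by Bernstein's inequality. In the $C^4$ case $M=M(K,n)$ by finite dimensionality.

Evaluation at a minimizer, from the nearest node, gives $\operatorname{val}(p)\le M\delta^4$. By Lemma 1 each $T_a+CM|y|^4$ is SOS, so $\operatorname{val}(p)\ge-CM\delta^4$. It remains to take $\delta^4=\varepsilon/(CM)$. $\square$

### 2.2 A Projection Inequality for Matrix-Valued Functions

Put $\mathbb I=[-\frac12,\frac12)$. A *random matrix* will always have independent entries uniform on $\mathbb I$. We write $\chi$ for the uniform probability density on a cube of side $\delta$ centred at the origin, in the appropriate dimension.

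In this subsection $\Theta$ is a random $k\times D$ matrix with rows $\theta_l$, and $4\le\alpha\le D$. Constants depend on $k,D,\alpha$. The first lemma is a matrix version of the Fourier-analytic projection estimates of Kaufman and Falconer, cf. [16].

**Lemma 2.** *Let $0<\delta\le1$ and let $W\subset[-1,1]^k$ be finite. Let $M_w$, $w\in W$, be $\mathbb S^r_+$-valued measures on $\mathbb I^D$. Suppose that $\sum_wM_w(\Delta)\preceq\ell^\alpha I$ for every dyadic subcube $\Delta$ of side $\ell\le1$. Then, with $q=\alpha/2$,*
$$\mathbb E\sup_{v\in\mathbb R^k}\Big\|\sum_w\int\chi(\Theta x-v-w)\,dM_w(x)\Big\|^q\lesssim r\,\delta^{-2k^2}.$$

**Proof.** The Fejér kernel $\kappa(t)=\int(1-2\delta|\xi|)_+\cos(2\pi\xi t)\,d\xi$ satisfies $0\le\kappa\le1/\delta$, and $\kappa\gtrsim1/\delta$ on $[-\delta,\delta]$. For fixed $v$ put
$$Y_l=\sum_w\int\prod_{i\le l}\kappa(\theta_ix-v_i-w_i)\,dM_w.$$
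Up to a constant, the supremum in the statement is bounded by the maximum of $\|Y_k\|$ over a fixed grid of $\mathcal O(\delta^{-k})$ values of $v$. Since $Y_0\preceq I$, it suffices to prove
$$\mathbb E_{\theta_l}\operatorname{tr}(I+Y_l)^q\lesssim\delta^{-k}\operatorname{tr}(I+Y_{l-1})^q. \tag{2}$$

Fix $\theta_1,\dots,\theta_{l-1}$ and put $Z=I+Y_{l-1}$. Let $\widetilde M_w$ be $Z^{-1/2}M_wZ^{-1/2}$ multiplied by the first $l-1$ kernels, and let $\widetilde M=\sum\widetilde M_w$. This measure has total mass $\preceq I$. It gives mass $\lesssim\delta^{-k}\ell^\alpha I$ to any cube of side $\ell\le1$. Set
$$H_\xi=\sum_w\int\cos\big(2\pi\xi(\theta_lx-v_l-w_l)\big)\,d\widetilde M_w,\qquad\text{so that }\ \|H_\xi\|\le1.$$

For a real unit vector $z$, the vector $H_\xi z$ is the real part of $\hat\nu(\xi\theta_l)$, where $\nu=\sum c_w\widetilde M_wz$ and $|c_w|=1$. The Cauchy–Schwarz inequality gives $|\nu(E)|^2\le\|\widetilde M(E)\|\,z^T\widetilde M(E)z$ for every Borel set $E$.

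Let $|\xi|\ge1$, and let $\Delta$ be the centred cube of side $1/|\xi|$. We have $\widehat{1_\Delta}(\xi\theta_l)\gtrsim|\xi|^{-D}$. By Plancherel's theorem,
$$\mathbb E|H_\xi z|^2\lesssim|\xi|^D\int|\nu(y+\Delta)|^2\,dy\lesssim\delta^{-k}|\xi|^{-\alpha}. \tag{3}$$

Now $Y_l\preceq\int_{|\xi|\le1/\delta}Z^{1/2}|H_\xi|Z^{1/2}\,d\xi$. The Araki–Lieb–Thirring inequality [17] states that $\operatorname{tr}(Z^{1/2}XZ^{1/2})^q\le\operatorname{tr}Z^qX^q$ for $X,Z\succeq0$ and $q\ge1$. Since $|H_\xi|^q\preceq H_\xi^2$, it gives with (3)
$$\big(\mathbb E\operatorname{tr}(Z^{1/2}|H_\xi|Z^{1/2})^q\big)^{1/q}\lesssim\delta^{-k/q}\min(1,|\xi|^{-2})\,(\operatorname{tr}Z^q)^{1/q}.$$
Integrating in $\xi$ and using Minkowski's inequality proves (2). $\square$

We now replace the condition at all scales by a single pointwise bound. The decomposition in the proof is in the spirit of Cuculescu's stopping times [18].

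**Proposition 1.** *Let $0<\delta\le\rho\le\frac12$ and let $W\subset[-\rho,\rho]^k$ be finite. Let $A_w:\mathbb I^D\to\mathbb S^r_+$ be measurable, and put $A=\sum_wA_w$. Suppose that $P_0\succ0$ satisfies*
$$\int A\preceq P_0,\qquad A(x)\preceq\rho^{\alpha-D}P_0\quad\text{for all }x.$$
*Let $\Gamma=\Gamma(\Theta)$ be the least number such that*
$$\sum_w\int\chi(\Theta x-v-w)A_w(x)\,dx\preceq\Gamma\int_{\mathbb I^D}\frac{A(x)+P_0}{(\rho+|\Theta x-v|)^k}\,dx\qquad\forall v\in\mathbb R^k. \tag{4}$$
*Then $\mathbb E\,\Gamma\lesssim\log^2(1/\rho)\,\big(r\rho^{-D}\delta^{-2k^2}\big)^{2/\alpha}$.*

**Proof.** By a congruence we may assume $P_0=I$. Let $\bar A_j(x)$ be the mean of $A$ on the dyadic cube of side $2^{-j}$ containing $x$, and put $t_j=2^{j(D-\alpha)}$. Let $\Pi_j(x)$ be the spectral projection of $\bar A_j(x)$ for the interval $[0,t_j]$.

Let $J$ be the largest integer with $2^{-J}>\rho$. Then $\Pi_j=I$ for $j>J$. Define
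$$R_0=\Pi_J\cdots\Pi_1,\qquad R_j=\Pi_J\cdots\Pi_{j+1}(I-\Pi_j)\quad(1\le j\le J).$$
These matrices sum to $I$, so
$$A_w\preceq(J+1)\sum_jR_j^TA_wR_j. \tag{5}$$

We have $\Pi_i\bar A_i\Pi_i\preceq\bar A_i$. By descending induction on $i$, the mean of $\Pi_{i+1}\cdots\Pi_JA\,\Pi_J\cdots\Pi_{i+1}$ on a cube of side $2^{-i}$ is therefore $\preceq\bar A_i$. Moreover $\Pi_i\bar A_i\Pi_i\preceq t_iI$, the projections of index at most $i$ are constant on this cube, and $t_j(I-\Pi_j)\preceq\bar A_j$. It follows that on every dyadic cube of side $2^{-i}$, $i\ge j$,
$$\operatorname{mean}\big(R_j^TAR_j\big)\preceq2^{(i-j)(D-\alpha)}(\bar A_j+I). \tag{6}$$

Fix a dyadic cube $\Delta$ of side $\ell=2^{-j}$, $j\le J$. Rescale it to $\mathbb I^D$ and conjugate by the constant matrix $(\bar A_j+I)^{-1/2}$. By (6), Lemma 2 applies to the measures $|\Delta|^{-1}R_j^TA_wR_j\,dx$, with $\delta/\ell$ and $W/\ell$ in place of $\delta$ and $W$. Thus, for all $v$,
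$$\sum_w\int_\Delta\chi(\Theta x-v-w)R_j^TA_wR_j\,dx\preceq\Gamma_\Delta\,\ell^{-k}\int_\Delta(A+I),\qquad\mathbb E\,\Gamma_\Delta^q\lesssim r\delta^{-2k^2}.$$

The left side vanishes unless $\rho+|\Theta x-v|\lesssim\ell$ throughout $\Delta$. Summing and using (5), we get $\Gamma\lesssim(J+1)^2\max_\Delta\Gamma_\Delta$. There are $\mathcal O(\rho^{-D})$ cubes, and $\mathbb E\max\Gamma_\Delta\le(\sum\mathbb E\,\Gamma_\Delta^q)^{1/q}$. $\square$

### 2.3 From Small Schemes to Bounded Factorizations

We begin with an approximate form of the standard factorization theorem, cf. [19].

**Lemma 3.** *An $\varepsilon$-accurate scheme of order $r$ gives matrices $A(x),B(p)\in\mathbb S^{r+1}_+$ such that*
$$|\langle A(x),B(p)\rangle-p(x)|\le4\varepsilon$$
*for all $x\in K$ and all $p\in\mathbb P_n(K)$ with $0\le p\le1$.*

**Proof.** By (1), $\operatorname{val}(p)-p(x)\le2\varepsilon\|p\|_K$ for all $p$. By separation, evaluation at $x$ lies within $2\varepsilon$ of the convex set $\{L_Z:Z\in\mathcal F\}$ in the dual norm. Choose $Z(x)$ with $L_{Z(x)}$ within $3\varepsilon$ of it.

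Restrict to the smallest face of $\mathbb S^r_+$ containing $\mathcal F$. Slater's condition then holds, and duality gives $B_0(p)\succeq0$ with $L_Z(p)-\operatorname{val}(p)=\langle Z,B_0(p)\rangle$ on $\mathcal F$. Take $A(x)=Z(x)\oplus1$ and $B(p)=B_0(p)\oplus\underline p$. $\square$

**Proposition 2.** *Let $K$ be as in Theorem 1(a). Let $0<\eta\le\frac1{10}$, $k\ge10^4\eta^{-4}$ and $\beta\ge10k^2$. There are $R\ge1$ and $\rho_0>0$, depending on $K,\beta,k,\eta$, with the following property.*

*Suppose that $\rho<\rho_0$, $\varepsilon\le1/100$ and $r(K,n,\varepsilon)+1\le\rho^{-(1-\eta)\beta}$. Let $f$ be a polynomial of degree at most $n$ on $\mathbb R^k\times\mathbb R^k$, with $0\le f\le1$ on $[-R,R]^{2k}$. Then there are matrices $P,Q$ and measurable functions $0\preceq\widetilde A(u)\preceq P$, $0\preceq\widetilde B(w)\preceq Q$ on $[-\rho,\rho]^k$ such that*
$$|\langle\widetilde A(u),\widetilde B(w)\rangle-f(u,w)|\le5\varepsilon+\mathcal O(n^2\rho^5),\qquad\langle P,Q\rangle\le\rho^{-20000/\eta^3}. \tag{7}$$

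**Proof.** *Normalization.* Polynomials on an affine image of $K$ pull back to $K$. We may therefore assume $\mathbb I^\beta\subset K\subset\mathbb R^\beta$.

Take $A(x)$ and $B(p)$ from Lemma 3. Using finite nets, we make them measurable with finitely many values, at the price of an error $5\varepsilon$. Restrict all matrices to the span of the ranges of the $A(x)$, $x\in\mathbb I^\beta$. Their order $r$ is at most $\rho^{-(1-\eta)\beta}$.

Let $P_*$ maximize the determinant on the convex hull of these $A(x)$, a rescaling of the kind used in [20]. Optimality gives $\operatorname{tr}P_*^{-1}A(x)\le r$. Hence $P_0=P_*+\int_{\mathbb I^\beta}A$ satisfies
$$A(x)\preceq rP_0,\qquad\langle A(x),B(p)\rangle\le2,\qquad\langle P_0,B(p)\rangle\le4. \tag{8}$$

Put $\delta=\rho^5$, $\mathsf L=\log(1/\rho)$ and $m=\lfloor\eta^2\beta/400\rfloor$. The hypotheses imply
$$m\ge\eta^2\beta/800,\qquad k+8/\eta<0.15\,\eta m. \tag{9}$$
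Let $\Theta_1,\Theta_2,\Theta_3$ be independent random matrices of sizes $m\times\beta$, $k\times\beta$ and $k\times m$. We shall use the polynomials
$$p(x)=f(\Theta_2x,\ \Theta_3\Theta_1x-v),\qquad v\in[-\beta,\beta]^k. \tag{10}$$
Choose $R$ so large that these arguments of $f$ lie in $[-R,R]^{2k}$ for all $x\in K$. We apply Proposition 1 once for each matrix.

*First projection.* For $y\in\mathbb R^m$ let $A_y(x)=\chi(\Theta_1x-y)A(x)$ and $S_y=P_0+\int_{\mathbb I^\beta}A_y$. Apply Proposition 1 to $A$ and $\Theta_1$, with $W=\{0\}$, $\alpha=\eta\beta/2$, and $\rho^{1-\eta/2}$ in place of $\rho$. Its hypothesis holds because $(1-\eta/2)^2\ge1-\eta$. We obtain
$$S_y\lesssim(1+\Gamma_1)\rho^{-(1-\eta/2)m}P_0,\qquad\mathbb E\,\Gamma_1\lesssim\mathsf L^2\rho^{-8/\eta-\eta m/10}. \tag{11}$$

*Second projection.* We have $A_y\preceq\delta^{-m}rP_0\preceq\rho^{-(1-\eta/2)\beta}S_y$. Apply Proposition 1 to $A_y$ and $\Theta_2$, with $W=\{0\}$, $\alpha=\eta\beta/2$, and $S_y$ in place of $P_0$. For $u\in[-\rho,\rho]^k$ this gives
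$$\int\chi(\Theta_2x-u)A_y(x)\,dx\lesssim\Gamma_2(y)P(y),\qquad P(y):=\int_{\mathbb I^\beta}\frac{A_y(x)+S_y}{(\rho+|\Theta_2x|)^k}\,dx, \tag{12}$$
where $\mathbb E\,\Gamma_2(y)\lesssim\mathsf L^2\rho^{-12/\eta}$.

*Choice of $\Theta_1$ and $\Theta_2$.* With probability at least $3/4$, the least singular value of the matrix formed by the $m+k$ rows of $\Theta_1,\Theta_2$ exceeds a positive constant. In that event the density of $(\Theta_1x,\Theta_2x)$, for $x$ uniform on $\mathbb I^\beta$, is bounded above. It is also bounded below on a fixed cube $[-2c,2c]^{m+k}$, with $0<c<\frac12$. Put $Y=[-c,c]^m$.

By Markov's inequality we can fix $\Theta_1,\Theta_2$ in this event so that $\Gamma_1$ and $\int_Y\Gamma_2$ are at most four times their expectations. The upper bound on the density and (8) give
$$\langle P(y),B(p)\rangle\lesssim\mathsf L. \tag{13}$$
Also $P(y)\preceq2\rho^{-k}S_y$. By (9) and (11), for small $\rho$,
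$$P(y)\preceq\rho^{-(1-\eta/4)m}P_0. \tag{14}$$

*The local factorization.* Let $y\in Y$. Define $\widetilde A_y(u)$ as the mean of $A(x)$ with weight $\chi(\Theta_1x-y)\chi(\Theta_2x-u)$. The integral of this weight is bounded below, so $\widetilde A_y(u)\lesssim\Gamma_2(y)P(y)$ by (12).

Write $B(\Theta_3,v)$ for the matrix of the polynomial (10). Let $W$ be a finite $\delta$-net of $[-\rho,\rho]^k$. For $w\in W$ define
$$\widetilde B_y(w)=\mathbb E_{\Theta_3}\int_{[-\beta,\beta]^k}\chi(\Theta_3y-v-w)\,B(\Theta_3,v)\,dv,$$
and extend $\widetilde B_y$ to $[-\rho,\rho]^k$ by rounding to $W$. This is again a mean, because the weight has integral one.

On the supports of the two weights, the argument of $f$ in (10) is $(u,w)+\mathcal O(\delta)$. The Markov polynomial inequality gives $|\nabla f|\lesssim n^2$ on $[-R,R]^{2k}$. So the first estimate in (7) holds for every $y\in Y$.

*Third projection.* It remains to find a common majorant of the $\widetilde B_y(w)$. Since $P(y)\succ0$, semidefinite duality gives
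$$\begin{aligned}\omega(y)&:=\min\{\langle P(y),Q\rangle:\ Q\succeq\widetilde B_y(w)\ \ \forall w\in W\}\\&=\max\Big\{\sum_w\langle T_w,\widetilde B_y(w)\rangle:\ T_w\succeq0,\ \sum_wT_w=P(y)\Big\}.\end{aligned}$$
Choose maximizers $T_w(y)$ measurably in $y$, and extend them by zero to $\mathbb I^m$. They do not depend on the realization of $\Theta_3$.

By (14), Proposition 1 applies to the $T_w$ and $\Theta_3$, with $D=m$, $\alpha=\eta m/4$, and $P_0+\int_YP(y)\,dy$ in place of $P_0$. Its constant satisfies
$$\mathbb E\,\Gamma_3\lesssim\mathsf L^2\rho^{-24\beta/(\eta m)}\le\mathsf L^2\rho^{-19200/\eta^3}.$$
Using (4), (8) and (13), we find
$$\begin{aligned}\int_Y\omega&=\mathbb E\int\Big\langle\sum_w\int\chi(\Theta_3y-v-w)T_w(y)\,dy,\ B(\Theta_3,v)\Big\rangle dv\\&\lesssim\mathsf L\ \mathbb E\Big[\Gamma_3\int_{\mathbb I^m}\int_{[-\beta,\beta]^k}\frac{dv\,dy}{(\rho+|\Theta_3y-v|)^k}\Big]\lesssim\mathsf L^2\,\mathbb E\,\Gamma_3.\end{aligned}$$

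Finally choose $y\in Y$ at which $\Gamma_2$ and $\omega$ are both at most three times their means. Take for $P$ a constant multiple of $\Gamma_2(y)P(y)$, and for $Q$ the minimizer above. Then $\langle P,Q\rangle\lesssim\mathsf L^6\rho^{-12/\eta-19200/\eta^3}$, which proves (7) for small $\rho$. $\square$

### 2.4 Quartics Whose Factorizations Are Large

Fix a quartic form $g$ on $\mathbb R^4$ that is positive outside the origin and is not SOS. For example, add a small multiple of $|y|^4$ to the Choi–Lam form [21].

The next lemma says that $g(s-t)$ has no accurate factorization with smooth factors, whatever their order. It is a quantitative counterpart of the local obstruction in [10]. The functions in it may depend on a random parameter, and $\iint$ denotes expectation together with integration over $t\in\mathbb R^4$.

**Lemma 4.** *For every $L\ge1$ there is $c(L)>0$ with the following property. Let $A,B:\mathbb R^4\to\mathbb S^r_+$ be of class $C^3$, and let $P(t),Q(t)\succ0$. Suppose that*

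1. *$\pm\partial_e^jA\preceq P$ and $\pm\partial_e^jB\preceq Q$ for $0\le j\le3$ and all unit vectors $e$;*
2. *$P(t+h)\preceq(1+L|h|)P(t)$ for $|h|\le1$, and likewise for $Q$;*
3. *$\iint\langle P,Q\rangle\le L$.*

*Then $F(h)=\iint\langle A(t+h),B(t)\rangle$ satisfies $\sup_{|h|\le1}|F(h)-g(h)|\ge c(L)$.*

**Proof.** Constants depend only on $L$ and $g$. For $0<\lambda\le1$ put
$$G=A+\lambda P,\qquad A^\lambda=AG^{-1}A,\qquad A_\lambda=A-A^\lambda,$$
and define $B^\lambda,B_\lambda$ in the same way from $B,Q$. In a basis where $P(t)=I$ we have $A_\lambda/\lambda=A(A+\lambda)^{-1}$. Thus $0\preceq A_\lambda\preceq A$, and $A_\lambda/\lambda$ is $\preceq P$ and decreasing in $\lambda$.

Write $F=F_1+F_2+F_3$, with the nonnegative terms
$$F_1=\iint\langle A^\lambda(t+h),B(t)\rangle,\quad F_2=\iint\langle A_\lambda(t),B^\lambda(t-h)\rangle,\quad F_3=\iint\langle A_\lambda(t+h),B_\lambda(t)\rangle.$$

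*Choice of scale.* Let $\kappa>0$ be small and put $M=\lceil\kappa^{-5}\rceil$. The function
$$\Psi(\lambda)=\lambda^{-1}\iint\big(\langle A_\lambda,Q\rangle+\langle P,B_\lambda\rangle\big)$$
is decreasing, with values in $[0,2L]$. Hence some $\lambda\in\{\kappa,\dots,\kappa^M\}$ satisfies $\Psi(\lambda)-\Psi(\lambda')\le2L\kappa^5$, where $\lambda'=\lambda/\kappa$. Fix this $\lambda$ and put $s=\kappa\sqrt\lambda$.

Suppose that $|F-g|\le\kappa^{2M+5}$ on the unit ball. For $|h|\le s$ we then have $|F-g|\le\kappa s^4$ and $F\lesssim s^4$. We consider only such $h$.

*The term $F_3$ is small.* Replace $A_\lambda/\lambda$ and $B_\lambda/\lambda$, one at a time, by their values at $\lambda'$. By monotonicity and condition 2,
$$\lambda^{-2}F_3(h)\le\lambda'^{-2}F(h)+2L\big(\Psi(\lambda)-\Psi(\lambda')\big).$$
Therefore $F_3\lesssim\kappa^2s^4+\kappa^5\lambda^2\lesssim\kappa s^4$.

*The terms $F_1$ and $F_2$ are nearly SOS.* Taylor's formula and $A(t\pm\sqrt\lambda\,e)\succeq0$ give $\pm\partial_eA\lesssim\lambda^{-1/2}G$. With conditions 1 and 2, this yields $\pm(G(t+h)-G(t))\lesssim\kappa G(t)$. Consequently
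$$F_1(h)=(1+\mathcal O(\kappa))\|Z(h)\|^2,\qquad Z(h)=G(t)^{-1/2}A(t+h)B(t)^{1/2},$$
in the Hilbert norm $\|Z\|^2=\iint\|Z\|_F^2$.

If $\pm X\preceq P$, then $XP^{-1}X\preceq P$, and so $\|G^{-1/2}XB^{1/2}\|_F^2\le\lambda^{-1}\langle P,Q\rangle$. Apply this to the terms and the remainder of the quadratic Taylor expansion of $A(t+h)$. It shows that $Z(h)$ differs from a Hilbert-space-valued quadratic polynomial $Z_2(h)$ by $\mathcal O(\lambda^{-1/2}s^3)=\mathcal O(\kappa s^2)$.

Since $\|Z(h)\|\lesssim s^2$, we get $F_1=\|Z_2\|^2+\mathcal O(\kappa s^4)$. The polynomial $\|Z_2\|^2$ is SOS of degree at most 4. The same argument applies to $F_2$, because $A_\lambda\preceq P$.

By homogeneity, $g$ is now within $\mathcal O(\kappa)$, on the unit ball, of an SOS polynomial of degree at most 4. This is impossible for sufficiently small $\kappa=\kappa(L)$. $\square$

Averaging turns bounded factors of $g(Va-b)$ into smooth ones. To smooth both factors at once, we fix complementary halves of the two inputs, a device familiar from Razborov's work on disjointness [22].

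**Lemma 5.** *Let $N\ge16$ and $0<\tau<\tau_0(N)$. Let $0\preceq A(a)\preceq P$ and $0\preceq B(V,b)\preceq Q$ be measurable, where $a\in\mathbb I^{2N}$, $V\in\mathbb I^{4\times2N}$ and $b\in[-N,N]^4$. If*
$$|\langle A(a),B(V,b)\rangle-g(Va-b)|\le\tau^5$$
*throughout, then $\langle P,Q\rangle\ge\tau^{8-N/2}$.*

**Proof.** Suppose not. Enlarging $P$ and $Q$ slightly, we may assume that they are invertible. Constants depend on $N$.

Split $a=(a',a'')$ and $V=(V',V'')$ into halves, and take $(V',a'')$ as a uniform random parameter. Let $\mathcal A$ be the image of the measure $A\,da'$ under $a'\mapsto V'a'$. Let $\mathcal B$ be the image of $B\,dV''db$ under $(V'',b)\mapsto b-V''a''$. These measures are supported in a fixed box of $\mathbb R^4$, with total masses $\lesssim P$ and $\lesssim Q$.

Put $X(\xi)=P^{-1/2}\hat{\mathcal A}(\xi)P^{-1/2}$ and $X'(\xi)=Q^{-1/2}\hat{\mathcal B}(\xi)Q^{-1/2}$. We claim that, for every unit vector $z$,
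$$\mathbb E|X(\xi)z|^2+\mathbb E|X'(\xi)z|^2\lesssim|\xi|^{-N}. \tag{15}$$
Indeed, $X(\xi)z$ is the Fourier transform of a bounded function of $a'$, evaluated at $\xi^TV'$. This random point has density $\lesssim|\xi|^{-N}$, so Plancherel's theorem applies. For $X'$, choose $i$ with $|\xi_i|$ largest. Apply Plancherel's theorem in the $i$-th row of $V''$, where the frequency is $-\xi_ia''$, and Minkowski's inequality in the remaining variables.

By (15), $\mathcal A$ and $\mathcal B$ almost surely have $C^3$ densities, which we denote by the same letters. The continuous function $F(h)=\iint\langle\mathcal A(t+h),\mathcal B(t)\rangle$ is the density of the image of $\langle A,B\rangle\,da\,dV\,db$ under $Va-b$. Since $|Va|_\infty\le N/2$,
$$|F-g|\le\tau^5\ \text{ for }|h|\le1,\qquad F\le g+\tau^5\ \text{ everywhere}. \tag{16}$$

Define
$$H=\tau^NI+\int_{|\xi|\ge1/\tau}|\tau\xi|^3\big(|\operatorname{Re}X(\xi)|+|\operatorname{Im}X(\xi)|\big)\,d\xi,$$
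and define $H'$ in the same way from $X'$. By (15) and Minkowski's inequality, $\mathbb EH^2$ and $\mathbb EH'^2$ are $\lesssim\tau^{N-8}I$. With $w(t)=(1+|t|)^{-9}$ and $w_\tau=\tau^{-4}w(\cdot/\tau)$, put
$$\mathcal P=\mathcal A*w_\tau+w\,P^{1/2}HP^{1/2},\qquad\mathcal Q=\mathcal B*w_\tau+w\,Q^{1/2}H'Q^{1/2}.$$

Take a real Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball, and scale it like $w$. Split $\mathcal A=\mathcal A*\psi_\tau+(\mathcal A-\mathcal A*\psi_\tau)$. Use $|\partial_e^j\psi|\lesssim w$ for the first term, and Fourier inversion for the second. Since $w\gtrsim1$ on the support of $\mathcal A$, we get $\pm\tau^j\partial_e^j\mathcal A\lesssim\mathcal P$ for $j\le3$. The same holds for $\mathcal B$ and $\mathcal Q$.

We now estimate $\iint\langle\mathcal P,\mathcal Q\rangle$. By (16), the product of the two convolutions contributes $(F*w_\tau*w_\tau)(0)\lesssim\tau^4$. Each mixed term contributes $\lesssim\tau^{N/2-4}\langle P,Q\rangle$. With $\Omega=P^{1/2}Q^{1/2}$, the last term is a constant times
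$$\mathbb E\langle H\Omega,\Omega H'\rangle\lesssim\tau^{N-8}\|\Omega\|_F^2=\tau^{N-8}\langle P,Q\rangle.$$
Thus $\iint\langle\mathcal P,\mathcal Q\rangle\lesssim\tau^4$.

The functions $\mathcal A(\tau t)$ and $\mathcal B(\tau t)$, with constant multiples of $\mathcal P(\tau t)$ and $\mathcal Q(\tau t)$, therefore satisfy the hypotheses of Lemma 4 for some $L=L(N)$. Their correlation is $\tau^{-4}F(\tau h)$, which by (16) is within $\tau$ of $g(h)$ on the unit ball. This is a contradiction for small $\tau$. $\square$

The polynomial $g(Va-b)$ has degree 8 in all its variables together. Using it directly would lead to $\varepsilon^{-1/8}$ in place of $\varepsilon^{-1/4}$. We avoid this loss by realizing it on a nonnegative quartic.

**Lemma 6.** *Let $k=(8N+5)(4N+3)$. There are a nonnegative quartic form $G$ on $\mathbb R^k\times\mathbb R^k$ and continuous maps $\varphi,\psi$ into the unit sphere of $\mathbb R^k$ such that*
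$$G(\varphi(a),\psi(V,b))=g(Va-b)$$
*for all $a,V,b$ as in Lemma 5.*

**Proof.** Identify $\mathbb R^k$ with the symmetric matrices of order $8N+5$, with the Frobenius norm. Multiply $(a,1,0,\dots,0)$ and $(V,b)$ by a small constant, and append one coordinate to obtain unit vectors $\mathbf a,\mathbf b\in\mathbb R^{8N+5}$. There are fixed matrices $L_i$ with $(Va-b)_i=\mathbf a^TL_i\mathbf b$. Put $\varphi=\mathbf a\mathbf a^T$ and $\psi=\mathbf b\mathbf b^T$.

Define a bilinear map $Y$ by $Y_{ij}(u,w)=\operatorname{tr}(uL_iwL_j^T)$. If $u$ and $w$ have rank at most one, then $Y=\pm yy^T$ for some $y\in\mathbb R^4$. At $(\varphi,\psi)$ we have $Y=yy^T$ with $y=Va-b$.

Choose a quadratic form $\Phi$ with $\Phi(yy^T)=g(y)$. Set $G=\Phi(Y)+C_1E$, where
$$E=(\|u\|_F^4-\operatorname{tr}u^4)+(\|w\|_F^4-\operatorname{tr}w^4)+(\|u\|_F^2-\|w\|_F^2)^2.$$
The three terms of $E$ are nonnegative and vanish at $(\varphi,\psi)$, which gives the required identity.

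We claim that we can always write $Y=Y_0+Y_1$, with $Y_0=\pm yy^T$ and $\|Y_1\|_F^2\lesssim E$. If the norms of $u$ and $w$ differ by a factor greater than 2, take $Y_0=0$. Otherwise let $u_1,w_1$ be best approximations of rank at most one, and take $Y_0=Y(u_1,w_1)$. The claim then follows from
$$\|u\|_F^4-\operatorname{tr}u^4\ge\|u\|_F^2\,\|u-u_1\|_F^2$$
and the same inequality for $w$.

Since $g$ is positive outside the origin, $\Phi(Y_0)\gtrsim\|Y_0\|_F^2$. This absorbs the cross term in $\Phi(Y_0+Y_1)$, so $\Phi(Y)\ge-\mathcal O(\|Y_1\|_F^2)$. Hence $G\ge0$ for large $C_1$. $\square$

### 2.5 Proof of Theorem 1(a)

For $0<\eta\le\frac1{10}$ put $N=\lceil10^5\eta^{-4}\rceil$ and $k=(8N+5)(4N+3)$. Then $10k^2\le C_0\eta^{-16}$, with $C_0$ absolute. Choose $\eta=(C_0/\beta)^{1/16}$ and $C=10C_0^{1/16}$. If this $\eta$ exceeds $\frac1{10}$, the exponent in the theorem is negative and there is nothing to prove.

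Otherwise, put $\rho=\Lambda^{-1+2\eta}$ and $\tau=\Lambda^{-\eta}$. We show that $r(K,n,\varepsilon)+1>\rho^{-(1-\eta)\beta}$ for large $\Lambda$. This gives $r(K,n,\varepsilon)\ge\Lambda^{(1-3\eta)\beta}$, as required.

Suppose the contrary, so that Proposition 2 applies. Note that $n^2\rho^5\le n^2\Lambda^{-4}\le\min(\varepsilon,\Lambda^{-2})$.

For odd $\nu$, the Chebyshev polynomial $S(t)=\sin(\nu\arcsin(t/R))$ has degree $\nu$ and maps $[-R,R]$ into $[-1,1]$. It has an inverse branch on $[-1,1]$ with $|S^{-1}(s)|\le2R|s|/\nu$. We apply $S$ and $S^{-1}$ to vectors coordinatewise.

*Case 1: $\varepsilon\le\tau^6$.* Let $\nu$ be the largest odd integer not exceeding $n/4$, and put $h=(\varepsilon/\tau^6)^{1/4}\le1$. Take $f(u,w)=c\,G(S(u),S(w))$, with $G$ from Lemma 6 and a constant $c>0$ such that $f\le1$ on $[-R,R]^{2k}$.

We have $2Rh/\nu\lesssim\Lambda^{-1+3\eta/2}$. For large $\Lambda$, the points
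$$u=S^{-1}(h\varphi(a)),\qquad w=S^{-1}(h\psi(V,b))$$
therefore lie in $[-\rho,\rho]^k$. At these points $f=ch^4g(Va-b)$.

Dividing (7) by $ch^4$ gives a factorization of $g(Va-b)$ with error $\mathcal O(\varepsilon h^{-4})=\mathcal O(\tau^6)$, which is at most $\tau^5$ for large $\Lambda$. Since $h^{-4}\le\Lambda^4$, Lemma 5 yields
$$\Lambda^{\eta(N/2-8)}\lesssim\Lambda^{4+20000/\eta^3}.$$
By the choice of $N$, this fails for large $\Lambda$.

*Case 2: $\varepsilon>\tau^6$.* Now $n>\Lambda^{1-3\eta/2}$. Put $\lambda=\Lambda^{\eta/4}$. By Jackson's theorem there is a polynomial $f_0$ of degree $\mathcal O(\lambda)$ such that, on $[-1,1]^{2k}$,
$$0\le f_0\le1,\qquad\big|f_0(s,t)-\tfrac12\big(1+\cos(2\pi\lambda\,s\cdot t)\big)\big|\le\tfrac1{100}.$$
Let $\nu$ be the largest odd integer with $\nu\deg f_0\le n$. Then $\nu\gtrsim\Lambda^{1-7\eta/4}$, so $2R/\nu\le\rho$ for large $\Lambda$.

Apply Proposition 2 to $f_0(S(u),S(w))$, and put $F(s,t)=\langle\widetilde A(S^{-1}s),\widetilde B(S^{-1}t)\rangle$. For large $\Lambda$, this function is within $\frac18$ of $\frac12(1+\cos(2\pi\lambda\,s\cdot t))$. Hence
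$$\int_{\mathbb I^k}\int_{\mathbb I^k}F(s,t)\cos(2\pi\lambda\,s\cdot t)\,ds\,dt\ge\tfrac18-o(1).$$

On the other hand, write $\widetilde A=P^{1/2}XP^{1/2}$ and $\widetilde B=Q^{1/2}X'Q^{1/2}$ with $0\preceq X,X'\preceq I$. With $\Omega=P^{1/2}Q^{1/2}$ we have $F=\langle X\Omega,\Omega X'\rangle$. The first factor depends only on $s$, the second only on $t$, and both have norm at most $\langle P,Q\rangle^{1/2}$.

By Plancherel's theorem the integral is at most
$$\lambda^{-k/2}\langle P,Q\rangle\le\Lambda^{-\eta k/8+20000/\eta^3},$$
which tends to zero. This contradiction completes the proof. $\square$

## 3 Conclusion

On the standard sets of large dimension $\beta$, the size of the best semidefinite scheme is $(n\varepsilon^{-1/4})^{\beta-o(\beta)}$. Compared with mesh values alone, semidefinite constraints replace the square root of the accuracy by its fourth root, and they give essentially nothing more. At fixed accuracy $\varepsilon\le1/100$, the exponent of $n$ attained by optimal polynomial meshes cannot be lowered by more than $o(\beta)$. At fixed degree $n\ge4$, the same is true of the exponent of $1/\varepsilon$ that the rate announced in [7] gives for Lasserre's hierarchy on the cube.

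The constant $C$ produced by the proof is large, and the lower bound says nothing about the surfaces and solids in $\mathbb R^3$ considered in [1]. The exact exponent in a given dimension is not determined here. The theorem also does not cover methods whose feasible set adapts to the polynomial, such as branch and bound.
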